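# Functional Incentives Under Private Follower Costs: The Exact Threshold for Stable Single-Input Systems of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader pays a myopic follower a state-dependent price for actuating a linear system, and both have quadratic costs. For scalar systems, Matt, Bolognani and Dörfler showed that the long-run optimal bilinear incentive does not depend on the follower's cost parameter $R$, provided that it is stabilizing. This proviso itself involves $R$. We treat controllable systems of any dimension, with independent inputs and a reference that is not an open-loop equilibrium. We first determine the optimal long-run cost of a leader who knows $R$, and decide when it is attained.

Our main result concerns a stable system and a leader who knows only that $R\succeq R_0$. We exclude the trivial case in which paying nothing is optimal. With one input, or with several identical input channels, a single incentive is uniformly stabilizing and long-run optimal for all such $R$ if and only if
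$$R_0\succ\tfrac12\tan^2(\omega_1/2)\,G^\top QG .$$
Here $G$ is the static gain, $Q$ is the leader's weight, and $\omega_1$ is an explicit frequency determined by the open-loop poles. The incentive may include a constant base price, which vanishes if a constant input can hold the state at the reference. It loses only a bounded amount, uniformly in $R$ and the horizon, against the best adaptive prices chosen with knowledge of $R$. For other stable multi-input systems the condition remains necessary, and we give a separate sufficient condition.

## I. Introduction

An operator who does not own the actuators of a system must buy control action from whoever does. Matt, Bolognani and Dörfler [1] study *functional incentives* for this purpose. The operator (the *leader*) fixes a payment rule once, and the best response of the owner (the *follower*) to that rule acts as a feedback controller. Because the rule is not revised, it has to work without precise knowledge of the follower's cost.

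### Known vs. Private Follower Costs

The central result of [1] addresses this point. Take a scalar system $x_{k+1}=Ax_k+Bu_k$ with $A\ne1$, $B>0$ and a nonzero reference. Let $Q$ be the leader's weight and $R$ the follower's. By [1, Prop. 3], the long-run optimal parameter of a bilinear incentive is
$$\frac{QB}{A-1}\ \text{ if this value is stabilizing},\qquad -\frac{2R(1+A)}{B}\ \text{ otherwise}.\tag{1}$$
The second value lies on the stability boundary and is understood as a limit.

The first value does not contain $R$, but the leader needs information about $R$ to know that it applies. In higher dimensions there is a further difficulty. Many parameters induce the optimal steady state, and they stabilize the system for different ranges of $R$. Two questions therefore arise. What can the leader achieve when $R$ is known? When does *one* incentive achieve it for *every* $R$ above a known lower bound? We show that, for stable single-input systems, the two questions lead to different thresholds from order three onward.

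### Other Related Work

*a) Incentive design.* The control-theoretic study of incentives goes back to work such as [2]. Adaptive schemes [3], recently including linear-quadratic dynamic games [4], handle private costs by learning them and revising the payment. Our incentive is never revised. The closest result we know is (1). At steady state, its independence of $R$ reflects the textbook monopsony rule: a buyer facing a linear supply curve through the origin offers half of the marginal benefit.

*b) Constrained pole placement.* For known $R$ and one input, we use the simplex of Fam and Meditch [5], which is the convex hull of the stable polynomials. Stability under one affine constraint on the coefficients is studied in depth in [6]. For several inputs, our argument is a relative of Kimura's eigenspace method for output feedback [7].

*c) Extremal gain margins.* Dmitrishin and Khamitova [8] (see also [9]) solved an extremal problem of delayed feedback control with the answer $\cot^2\frac{\pi}{2(n+1)}$. Their extremal functions are Suffridge polynomials [10]. In our terms this is the case in which all open-loop poles are at the origin. Lemmas 3 and 4 extend it to arbitrary stable poles. The idea of making the imaginary part one-signed and then perturbing comes from [8], [9]. Our upper bound has a different proof, based on the classical fact that the symmetric part of a stable polynomial has its roots on the unit circle [11].

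### Contributions

Under Assumption 1 below, we prove the following.

- **Known follower cost** (Section III).
  1. The optimal long-run cost over bilinear incentives, for any number of states and inputs, with an exact test for attainment. This extends both branches of (1).
- **Private follower cost**, for stable systems in which paying nothing is not optimal (Section IV).

  2. A lower bound on $R_0$ that is necessary for one incentive to be uniformly stabilizing and optimal for all $R\succeq R_0$. With a base price allowed, the bound is also sufficient for one input or identical input channels. This is the main result, Proposition 3.
  3. A loss bound for such incentives against informed adaptive pricing, uniform in $R$ and the horizon.
  4. For one input and a reference that a constant input can hold, the optimal design below the threshold, and the exact gap between the thresholds for known and private costs.

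## II. Problem Setup

We use the model of [1]. The state $x_k\in\mathbb R^n$ and the input $u_k\in\mathbb R^m$ satisfy $x_{k+1}=Ax_k+Bu_k$, and $x_0$ has a finite second moment. For a reference $r$, the error $e_k=x_k-r$ obeys
$$e_{k+1}=Ae_k+Bu_k+g,\qquad g=(A-I)r .$$
At stage $k$ the leader incurs $e_k^\top Qe_k$ and pays $p_k^\top u_k$, where $p_k\in\mathbb R^m$ is a price. The follower incurs $u_k^\top Ru_k$.

**Assumption 1 (Standing Assumptions).** The follower is myopic, that is, $u_k$ minimizes $u^\top Ru-p_k^\top u$. Moreover $Q\succ0$, $R\succ0$, the pair $(A,B)$ is controllable, $B$ has full column rank, and $g\neq0$.

The best response is $u_k=(2R)^{-1}p_k$. The leader's stage cost and total cost are therefore
$$\Phi(e,u)=e^\top Qe+2u^\top Ru,\qquad J_N=\mathbb E\sum_{k=0}^{N-1}\Phi(e_k,u_k).$$

An *incentive* $(\Theta,\theta)\in\mathbb R^{n\times m}\times\mathbb R^m$ sets $p_k=\Theta^\top e_k+\theta$. The *bilinear* incentives of [1] are those with base price $\theta=0$. Throughout, *stable* means that all eigenvalues or roots lie in the open unit disk. We call $\Theta$ *stabilizing* if
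$$A_\Theta=A+B(2R)^{-1}\Theta^\top$$
is stable. In that case $J_{\rm ss}=\lim_{N\to\infty}J_N/N$ is the value of $\Phi$ at the closed-loop equilibrium.

Every equilibrium lies in the $m$-dimensional affine space
$$\mathcal M=\{(e,u):(I-A)e-Bu=g\}.$$
Let $V(R)$ be the minimum of $\Phi$ on $\mathcal M$, and let $(e^\circ,u^\circ)$ be the unique minimizer. The Lagrange conditions give
$$Qe^\circ=(I-A)^\top\lambda,\qquad 2Ru^\circ=-B^\top\lambda,\qquad V(R)=g^\top\lambda,\tag{2}$$
where
$$\lambda=\big[(I-A)Q^{-1}(I-A)^\top+B(2R)^{-1}B^\top\big]^{-1}g .$$
No pricing scheme beats $V(R)$ in the long run. This follows from the dissipativity argument familiar from economic predictive control [12].

**Lemma 1 (Benchmark).** *Every price sequence, including one chosen adaptively and with knowledge of $R$, satisfies*
$$J_N\ge (N-1)V(R)+2\lambda^\top\mathbb E[e_0]-\lambda^\top Q^{-1}\lambda .$$

*Proof.* By convexity of $\Phi$ and (2),
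$$\Phi(e_k,u_k)\ge V(R)+2\lambda^\top\big[(I-A)e_k-Bu_k-g\big]=V(R)+2\lambda^\top(e_k-e_{k+1}).$$
Sum over $k\le N-2$. At the last stage use $\Phi(e,u)-2\lambda^\top e\ge-\lambda^\top Q^{-1}\lambda$. ∎

## III. The Case of Known Follower Cost

In this section $\theta=0$. Let $J^\star(R)$ be the infimum of $J_{\rm ss}$ over stabilizing $\Theta$. A leader who knows $R$ can induce any gain $u=Ke$ by choosing $\Theta=2K^\top R$. Call $(e,u)\in\mathcal M$ *implementable* if $Ke=u$ for some $K$ such that $A+BK$ is stable. Then $J^\star(R)$ is the infimum of $\Phi$ over the implementable points.

For $m=1$ and $0\le j\le n$, let $K_j$ be the unique gain with
$$\det(zI-A-BK_j)=(z-1)^j(z+1)^{n-j}.$$

**Lemma 2 (Implementable Steady States).** *Let $(e,u)\in\mathcal M$.*

*(a) If $m\ge2$, the point is implementable if and only if $e\notin\{tg:t\le\frac12\}$.*

*(b) If $m=1$, the numbers $\delta_j=K_je-u$, $0\le j\le n$, are not all zero. The point is implementable if and only if one of them is positive and another is negative.*

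*Proof.* (a) If $Ke=u$, then $(A+BK)e=e-g$. This excludes $e=0$. If $e=tg$ with $t\neq0$, it produces the eigenvalue $1-1/t$, which lies in the open unit disk only for $t>\frac12$.

Conversely, let $e\notin\{tg:t\le\frac12\}$. The open set
$$\Omega=\{w\in\mathbb R^n:|w^\top(e-g)|<|w^\top e|\}$$
is nonempty. Indeed, take $w^\top e=w^\top g=1$ if $e$ and $g$ are independent, and $w=g$ otherwise. The set
$$Z=\{(A-zI)^\top y:\ z\in\mathbb C,\ y\in\mathbb C^n,\ B^\top y=0\}$$
is a polynomial image of $\mathbb C^{n-m+1}$. Since $n-m+1<n$, it lies in the zero set of a nonzero polynomial. Hence we can choose $w\in\Omega\setminus Z$ with $w^\top B\ne0$.

Put $\mathcal H=\ker w^\top$ and $\mathcal U=\ker(w^\top B)$, so that $\mathbb R^n=\mathcal H\oplus\mathbb Re$. Choose $K'$ with $K'e=u$ and $w^\top BK'x=-w^\top Ax$ for $x\in\mathcal H$. Then $A'=A+BK'$ leaves $\mathcal H$ invariant, and
$$w^\top A'=\mu w^\top,\qquad \mu=\frac{w^\top(e-g)}{w^\top e}\in(-1,1).$$

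We claim that the restriction of $A'$ to $\mathcal H$ is controllable with inputs from $\mathcal U$. If not, the Hautus test gives $z\in\mathbb C$ and $y\in\mathbb C^n\setminus\mathbb Cw$ such that $y^\top(A'-zI)$ vanishes on $\mathcal H$ and $y^\top B$ vanishes on $\mathcal U$. Subtracting a multiple of $w$ from $y$ preserves these properties and achieves $y^\top B=0$. Then $y^\top(A-zI)=\gamma w^\top$ for some $\gamma$. The case $\gamma=0$ contradicts controllability of $(A,B)$, and $\gamma\ne0$ gives $w\in Z$. This proves the claim.

Choose $K''$ with values in $\mathcal U$ and $K''e=0$ that stabilizes the restriction. Then $K=K'+K''$ is stabilizing and $Ke=u$.

(b) The map from $K$ to the closed-loop characteristic polynomial is an affine bijection onto the real monic polynomials of degree $n$. Each stable real linear factor is a positive combination of $z+1$ and $z-1$. Each stable conjugate pair satisfies
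$$(z-\zeta)(z-\bar\zeta)=\tfrac14|1-\zeta|^2(z+1)^2+\tfrac12(1-|\zeta|^2)(z^2-1)+\tfrac14|1+\zeta|^2(z-1)^2 .$$
Thus every stabilizing gain is a convex combination of $K_0,\dots,K_n$ with all weights positive, as in [5].

In particular, the $K_j$ affinely span the space of gains. If all $\delta_j$ vanished, we would have $(e,u)=0$ and hence $g=0$. So $Ke=u$ for a stabilizing $K$ forces the $\delta_j$ to take both signs.

Conversely, the stabilizing gains form a connected set, as one sees by shrinking all roots to zero. Its closure contains every $K_j$. If the $\delta_j$ take both signs, then $K\mapsto Ke-u$ has a zero on this set. ∎

**Proposition 1 (Optimal Long-Run Cost, Known $R$).** *Let Assumption 1 hold.*

*(a) If $m\ge2$, then $J^\star(R)=V(R)$. The infimum is attained if and only if $e^\circ\notin\{tg:t\le\frac12\}$.*

*(b) Let $m=1$. If the numbers $K_je^\circ-u^\circ$ take both signs, then $J^\star(R)=V(R)$ and the infimum is attained. Otherwise*
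$$J^\star(R)=\Phi(e^\sharp,K_0e^\sharp),\qquad e^\sharp=(I-A-BK_0)^{-1}g .$$
*In that case the infimum is not attained. It is approached by stabilizing parameters $\Theta\to2RK_0^\top$, for which all closed-loop poles tend to $-1$.*

*Proof.* (a) The map $(e,u)\mapsto e$ is injective on $\mathcal M$. By Lemma 2, the points that are not implementable therefore lie on a line. Since $\dim\mathcal M\ge2$, the implementable points are dense. Attainment is equivalent to implementability of $(e^\circ,u^\circ)$.

(b) The first case is Lemma 2. For the second, note that on $\mathcal M$,
$$(I-A-BK_j)e+B\delta_j=g.\tag{3}$$
For $j\ge1$, let $y_j^\top$ be a left eigenvector of $A+BK_j$ for the eigenvalue $1$. Controllability gives $y_j^\top B\ne0$. Hence $\delta_j=y_j^\top g/y_j^\top B$ is constant on $\mathcal M$.

For $j=0$, equation (3) shows that $\delta_0$ determines $(e,u)$. So $\delta_0$ is an affine coordinate on the line $\mathcal M$, with origin $(e^\sharp,K_0e^\sharp)$. Lemma 2, applied at this origin, shows that the constants $\delta_1,\dots,\delta_n$ are not all zero.

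Up to a common change of sign, the second case means that $\delta_1,\dots,\delta_n\ge0$ and that $\delta_0\ge0$ at $(e^\circ,u^\circ)$. The implementable points then form the open half-line $\{\delta_0<0\}$. By strict convexity, $\Phi$ decreases strictly along it toward its endpoint. ∎

For $n=1$ we have $K_0=-(1+A)/B$, which is the second branch of (1). That branch is a single-input phenomenon. With two independent inputs, the stability requirement never raises the infimum.

The structural conditions in Assumption 1 are not restrictive here. If $B=\tilde BT$ is a full-rank factorization, replace $(B,R)$ by $(\tilde B,(TR^{-1}T^\top)^{-1})$. If $(A,B)$ is only stabilizable, the uncontrollable coordinates of $x_k$ tend to zero. When the corresponding part of $r$ is zero, Proposition 1 applies to the controllable part. When it is nonzero, the gain on those coordinates shifts the steady-state input freely without affecting stability, so $V(R)$ is attained.

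## IV. The Case of Private Follower Cost

When $I-A$ is invertible, define
$$G=(I-A)^{-1}B,\qquad W=G^\top QG\succ0,\qquad q=G^\top Qr .$$
Then $\mathcal M=\{(Gu-r,u):u\in\mathbb R^m\}$ and $u^\circ=(2R+W)^{-1}q$. We first identify all incentives whose optimality does not depend on $R$.

**Proposition 2 (Cost-Independent Optimality).** *Let Assumption 1 hold, let $I-A$ be invertible, and let $q\ne0$. If*
$$\Theta^\top G=-W,\qquad\theta=q+\Theta^\top r,\tag{4}$$
*then $J_{\rm ss}=V(R)$ for every $R$ for which $\Theta$ is stabilizing. Conversely, an incentive that is stabilizing and attains $V(R)$ on a nonempty open set of symmetric matrices $R\succ0$ satisfies (4).*

*Proof.* A stabilizing incentive attains $V(R)$ exactly when its equilibrium is $(e^\circ,u^\circ)$. This means
$$\Theta^\top(Gu^\circ-r)+\theta=2Ru^\circ=q-Wu^\circ,\tag{5}$$
which follows from (4). For the converse, the derivative of $R\mapsto u^\circ$ in a symmetric direction $\Delta$ is $-2(2R+W)^{-1}\Delta u^\circ$. It is surjective because $u^\circ\ne0$. So the outer terms of (5) agree on an open set of vectors $u^\circ$, and comparing coefficients gives (4). ∎

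One solution of (4) is the bilinear incentive $\Theta^\circ=-QG$, which extends the first branch of (1). If $r\in\operatorname{im}G$, meaning that a constant input can hold the state at the reference, then *every* solution of (4) has $\theta=0$. This always holds in the scalar setting of (1).

### A. The multi-dimensional case

Suppose that the leader knows only a bound $R\succeq R_0\succ0$, and write $\rho$ for the spectral radius.

- We call $\Theta$ *safe* if $\sup_{R\succeq R_0}\rho(A_\Theta)<1$.
- We call $(\Theta,\theta)$ *universal* if $\Theta$ is safe and $J_{\rm ss}=V(R)$ for all $R\succeq R_0$.

By Proposition 1, a bilinear minimizer has cost $V(R)$ whenever it exists. So a safe bilinear incentive is universal exactly when it solves the long-run problem of [1] for all $R\succeq R_0$ at once.

By compactness, safety is equivalent to
$$A+BX\Theta^\top\ \text{ is stable for all symmetric }X\text{ with }0\preceq X\preceq(2R_0)^{-1}.\tag{6}$$
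It therefore requires a stable $A$. For stable $A$ and $m=1$, it simply means that $\Theta$ is stabilizing for each $R\ge R_0$. If $A$ is stable and $q=0$, paying nothing is universal. This leaves the following case.

**Assumption 2 (Stable, Nontrivial Case).** The matrix $A$ is stable and $q\ne0$.

We now define the frequency $\omega_1$. For a real monic stable polynomial $c$ of degree $\nu\ge1$, put
$$\tilde c(z)=z^\nu c(1/z),\qquad s_c(z)=zc(z)+\tilde c(z).$$
The function $zc/\tilde c$ is a Blaschke product of degree $\nu+1$. At $z=e^{i\omega}$, write it as $e^{i\varphi_c(\omega)}$, with $\varphi_c$ continuous and $\varphi_c(0)=0$. In terms of the roots $z_l$ of $c$,
$$\varphi_c'(\omega)=1+\sum_{l=1}^\nu\frac{1-|z_l|^2}{|e^{i\omega}-z_l|^2}>0,\qquad\varphi_c(\pi)=(\nu+1)\pi .$$
With $L=\lceil\nu/2\rceil$, define $0<\omega_1(c)<\dots<\omega_L(c)<\pi$ by
$$\varphi_c(\omega_j(c))=(2j-1)\pi .$$
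The $\nu+1$ roots of the monic polynomial $s_c$ are then $e^{\pm i\omega_j(c)}$, together with $-1$ if $\nu$ is even. Evaluating $s_c(1)=2c(1)$ gives
$$c(1)=2^\nu\prod_{j=1}^L\sin^2\frac{\omega_j(c)}2.\tag{7}$$

From now on, $a$ is the minimal polynomial of $A$, $\nu$ is its degree, and $\omega_j=\omega_j(a)$. Thus $\omega_1$ is the smallest positive argument of a root of $za(z)+z^\nu a(1/z)$. The next two lemmas use only that $a$ is real, monic and stable.

**Lemma 3 (Static Gain Along a Stable Segment).** *Let $b$ be a real polynomial with $\deg b<\nu$. If $a+tb$ is stable for all $t\in[0,1]$, then*
$$b(1)/a(1)<\cot^2(\omega_1/2).$$

*Proof.* Write $c_t=a+tb$. We claim that $\omega_j(c_1)<\omega_{j+1}$ for $1\le j<L$.

Suppose this fails for some $j$. The continuous function $t\mapsto\varphi_{c_t}(\omega_{j+1})$ starts at $(2j+1)\pi$ and ends at or below $(2j-1)\pi$. So it equals $(2j-1)\pi$ at some $t_0>0$. The function $t\mapsto s_{c_t}(e^{i\omega_{j+1}})$ is affine and vanishes at $0$ and $t_0$, so it vanishes identically. Then $\varphi_{c_t}(\omega_{j+1})$ is an odd multiple of $\pi$ for every $t$. By continuity it is constant, a contradiction.

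Combining the claim with $\omega_L(c_1)<\pi$ and (7), we obtain
$$c_1(1)<2^\nu\prod_{j=2}^L\sin^2\frac{\omega_j}2=\frac{a(1)}{\sin^2(\omega_1/2)} .$$
Divide by $a(1)>0$ and subtract $1$. ∎

**Lemma 4 (Extremal Loop Shape).** *For every $\eta>0$ there is a real polynomial $b$ with $\deg b<\nu$ such that $f=b/a$ satisfies*
$$f(1)=1,\qquad f(-1)>-\tan^2(\omega_1/2)-\eta,\qquad\operatorname{Im}f(e^{i\omega})<0\quad(0<\omega<\pi).$$

*Proof.* Put $\zeta=e^{i\omega_1}$, $d(z)=(z-\zeta)(z-\bar\zeta)$, $s=s_a$ and $\kappa=\varphi_a'(\omega_1)>0$. Define
$$f_0(z)=d(1)\left[\frac z{d(z)}-\frac{(z^2-1)\,s(z)}{\kappa\,d(z)^2\,a(z)}\right].\tag{8}$$

We first show that $af_0$ is a real polynomial of degree less than $\nu$. Since $d$ divides $s$, we have $af_0=d(1)P/d$, where
$$P=za-\kappa^{-1}(z^2-1)\,s/d$$
is a real polynomial of degree at most $\nu+1$. On the unit circle,
$$s(e^{i\omega})=e^{i\omega}a(e^{i\omega})\big(1+e^{-i\varphi_a(\omega)}\big).\tag{9}$$
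Differentiating at $\omega_1$ gives $s'(\zeta)=\kappa a(\zeta)$. Also $d'(\zeta)=(\zeta^2-1)/\zeta$. Hence $P(\zeta)=0$, so $d$ divides $P$, as required.

From (8) we read off $f_0(1)=1$ and $f_0(-1)=-d(1)/d(-1)=-\tan^2(\omega_1/2)$. On the unit circle, $d(z)/z=2(\cos\omega-\cos\omega_1)$ is real. Together with (9), this gives
$$\operatorname{Im}f_0(e^{i\omega})=-\frac{d(1)\,\sin\omega\,\big(1+\cos\varphi_a(\omega)\big)}{2\kappa\,(\cos\omega-\cos\omega_1)^2}\le0\qquad(0<\omega<\pi),$$
where the value at $\omega_1$ is taken by continuity.

It remains to make this inequality strict. The linear map $b\mapsto\operatorname{Im}\big[b(e^{i\omega})\overline{a(e^{i\omega})}\big]$ sends the real polynomials of degree less than $\nu$ into the span of $\sin\omega,\dots,\sin\nu\omega$. If $b$ is in its kernel, then $b/a$ is analytic on $|z|\ge1$, real on the circle and zero at infinity. The maximum principle then gives $b=0$. Both spaces have dimension $\nu$, so some $b_1$ is mapped to $-\sin\omega$.

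With $f_1=b_1/a$, the function
$$f=\frac{f_0+\varepsilon f_1}{1+\varepsilon f_1(1)}$$
has all three properties for small $\varepsilon>0$. ∎

To relate these lemmas to incentives, let $H(z)=-\Theta^\top(zI-A)^{-1}B$. The first equation in (4) says that $H(1)=W$. Moreover,
$$\det(zI-A-BX\Theta^\top)=\det(zI-A)\,\det\big(I+XH(z)\big).\tag{10}$$
The next lemma is a standard multiplier argument of Popov type. We write $\operatorname{He}M=(M+M^*)/2$.

**Lemma 5 (Safety Certificate).** *Let $A$ be stable. Then $\Theta$ is safe if, for some $\tau\in\mathbb R$,*
$$\operatorname{He}\Big[(1+i\tau\sin\omega)\big(2R_0+H(e^{i\omega})\big)\Big]\succ0\qquad\text{for all }\omega\in[0,\pi].\tag{11}$$

*Proof.* The set of matrices $X$ in (6) is connected and contains $0$. If (6) fails, some $X$ in this set therefore yields an eigenvalue $z=e^{i\omega}$ with $\omega\in[0,\pi]$. By (10), there is $v\ne0$ with $v+X^{1/2}H(z)X^{1/2}v=0$. Then $y=X^{1/2}v$ is nonzero, and
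$$y^*\big(2R_0+H(z)\big)y=v^*X^{1/2}(2R_0)X^{1/2}v-v^*v$$
is real and nonpositive. This contradicts (11). ∎

We can now state the main result. Controllability implies $n\le m\nu$. Equality holds for every single-input system. It also holds for $m$ identical channels, $A=I_m\otimes A_0$ and $B=I_m\otimes b_0$ with a column vector $b_0$. The matrices $Q$ and $R$ may couple these channels arbitrarily.

**Proposition 3 (Threshold for Universal Incentives).** *Let Assumptions 1 and 2 hold, and put*
$$R_\star=\tfrac12\tan^2(\omega_1/2)\;G^\top QG .$$

*(a) If a universal incentive exists, then $R_0\succ R_\star$.*

*(b) If $n=m\nu$, and in particular if $m=1$, a universal incentive exists if and only if $R_0\succ R_\star$. It is bilinear whenever $r\in\operatorname{im}G$.*

*(c) For any $n$ and $m$, every solution of (4) and (11) is universal. In particular, $(\Theta^\circ,0)$ is universal once the smallest eigenvalue of $R_0$ is large enough.*

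*(d) For every universal incentive there is a constant $C$ such that*
$$J_N\le J_N^{\rm opt}(R)+C\qquad\text{for all }N\ge1\text{ and all }R\succeq R_0 .$$
*Here $J_N^{\rm opt}(R)$ is the least cost over all adaptive price sequences chosen with knowledge of $R$.*

*Proof.* (a) Proposition 2 gives $H(1)=W$. Take any real $v$ with $2v^\top R_0v=1$. Since $a$ is the minimal polynomial of $A$, we have $v^\top Hv=b/a$ with $\deg b<\nu$. For $t\in[0,1]$, the matrix $X=tvv^\top$ is admissible in (6). By (10), $a+tb$ divides the corresponding characteristic polynomial, so it is stable. Lemma 3 yields $v^\top Wv<\cot^2(\omega_1/2)$. Thus $v^\top R_\star v<\frac12=v^\top R_0v$ for all such $v$.

(c) The first statement combines Proposition 2 and Lemma 5. For the second, take $\tau=0$ and note that $H$ is bounded on the unit circle.

(b) By (a), only sufficiency remains. Let $R_0\succ R_\star$, and choose $\eta>0$ such that
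$$2R_0\succ\gamma W,\qquad\gamma=\tan^2(\omega_1/2)+\eta .$$
Let $f$ be given by Lemma 4. The linear map $\Theta\mapsto aH$ takes $\mathbb R^{n\times m}$ into the real $m\times m$ polynomial matrices of degree less than $\nu$. It is injective by controllability, and the dimensions $nm$ and $m^2\nu$ agree. So there is a $\Theta$ with
$$H(z)=f(z)\,W .$$
Together with $\theta=q+\Theta^\top r$, it satisfies (4). In particular $\theta=0$ if $r\in\operatorname{im}G$.

The matrix in (11) now equals
$$2R_0+\big(\operatorname{Re}f(e^{i\omega})-\tau\sin\omega\,\operatorname{Im}f(e^{i\omega})\big)W .$$
Near $\omega=0$ and $\omega=\pi$ we have $\operatorname{Re}f>-\gamma$. There the coefficient of $W$ exceeds $-\gamma$ for every $\tau\ge0$. On the remaining compact interval, $-\sin\omega\,\operatorname{Im}f$ has a positive minimum, so the same holds for large $\tau$. Hence (11) is satisfied, and (c) applies.

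(d) The matrices in (6) form a compact set of stable matrices. Cauchy's integral formula gives constants $C_1$ and $\beta<1$ with $\|A_\Theta^k\|\le C_1\beta^k$ for all $R\succeq R_0$. Since $I-A$ is invertible, (2) shows that $\lambda$, $e^\circ$ and $V(R)$ are bounded on this range.

With $p=\Theta^\top e+\theta$, the stage cost is $e^\top Qe+p^\top(2R)^{-1}p$. This is a quadratic polynomial in $e$ with uniformly bounded coefficients, and it equals $V(R)$ at $e^\circ$. Since $e_k-e^\circ=A_\Theta^k(e_0-e^\circ)$, summation gives $J_N\le NV(R)+C_2$. Lemma 1 gives $J_N^{\rm opt}(R)\ge NV(R)-C_3$. Neither constant depends on $N$ or $R$. ∎

For $n=1$ we have $s_a=z^2-2Az+1$, so $\cos\omega_1=A$ and
$$R_\star=\frac{QB^2}{2(1-A^2)} .$$
This is exactly where (1) switches branches. In general, the incentive in (b) is obtained from (8) by solving linear equations. For other systems, (4) and (11) are convex constraints on $(\Theta,\theta)$ for each fixed $\tau$.

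The condition $n=m\nu$ cannot simply be dropped from (b). Take $A=\operatorname{diag}(0,-\frac12)$ and $B=Q=I$. Then (7) gives $\tan^2(\omega_1/2)=\frac35$, so $R_0=W/2$ exceeds $R_\star$. However, (4) forces $\Theta=\Theta^\circ$, and at $R=R_0$ this gives $A_\Theta=\operatorname{diag}(-1,-2)$.

### B. The single-input case

For one input and $r\in\operatorname{im}G$, we also solve the design problem below the threshold. Here $\nu=n$, and $W$, $R$ and $R_\star$ are scalars. For a bilinear incentive, let $h=-\Theta^\top G$ denote its static gain.

**Proposition 4 (Optimal Safe Bilinear Incentive).** *Let Assumptions 1 and 2 hold, with $m=1$, $r=G\bar u$ and $\theta=0$. Every stabilizing $\Theta$ has the long-run cost*
$$F_R(h)=\bar u^2\,\frac{2R\,(2RW+h^2)}{(2R+h)^2}.$$

*(a) For every $R\ge R_0$, the infimum of $J_{\rm ss}$ over safe $\Theta$ is $F_R(h^\star)$, where*
$$h^\star=\min\big\{W,\ 2R_0\cot^2(\omega_1/2)\big\}.$$
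*A single sequence of safe parameters approaches it for all $R\ge R_0$. It is attained if and only if $R_0>R_\star$.*

*(b) A leader who knows $R$ can attain $V(R)$ if and only if*
$$R>R_{\rm kn}:=\frac W2\cdot\frac{a(1)}{2^n-a(1)} .$$
*Moreover, $R_{\rm kn}=R_\star$ for $n\le2$, and $R_{\rm kn}<R_\star$ for $n\ge3$.*

*Proof.* By (10), the closed-loop characteristic polynomial $c$ satisfies $c(1)=a(1)\big(1+\frac h{2R}\big)$. Stability therefore gives $h>-2R$. At equilibrium, $e=G(u-\bar u)$ and $2Ru=-h(u-\bar u)$. Substituting into $\Phi$ yields $F_R(h)$. Its derivative is
$$F_R'(h)=\frac{8R^2\bar u^2\,(h-W)}{(2R+h)^3}.$$
So $F_R$ decreases strictly up to $h=W$, where it equals $V(R)$, and increases afterward.

(a) Lemma 3, applied to $b=aH/(2R_0)$, shows that every safe $\Theta$ has $h<2R_0\cot^2(\omega_1/2)$. Conversely, every positive $h$ below this bound belongs to a safe $\Theta$. To see this, take $H=hf$ and verify (11) as in the proof of Proposition 3(b), with $h$ in place of $W$. The claims now follow from the monotonicity of $F_R$, since $h^\star$ does not depend on $R$.

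(b) The leader can assign any real monic stable $c$. The values of $c(1)$ fill the interval $(0,2^n)$, by (7) and the examples $c=(z-t)^n$ with $|t|<1$. So $h=W$ is possible exactly when $a(1)\big(1+\frac W{2R}\big)<2^n$, that is, when $R>R_{\rm kn}$.

Both thresholds have the form $\frac W2\cdot\frac\sigma{1-\sigma}$. For $R_\star$ we have $\sigma=\sin^2(\omega_1/2)$. For $R_{\rm kn}$, equation (7) gives $\sigma=\prod_{j=1}^L\sin^2(\omega_j/2)$. These agree if $L=1$, and the second is smaller if $L\ge2$. ∎

The best safe design is thus independent of the true $R$ even below the threshold. For $n\ge3$ and $R_{\rm kn}<R_0\le R_\star$, every follower with $R\ge R_0$ admits an optimal incentive that satisfies the $R$-free condition (4). Nevertheless, no single incentive serves them all.

As an example, take the delay line
$$x_{k+1}=(u_k,\,x_{k,1},\dots,x_{k,n-1})^\top,\qquad Q=I,\qquad r=\mathbf 1 .$$
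Then $G=\mathbf 1$, $W=n$, $a=z^n$ and $\omega_1=\pi/(n+1)$. The direct extension $\Theta^\circ=-\mathbf 1$ of (1) gives a characteristic polynomial with constant coefficient $1/(2R)$. It therefore fails for every $R\le\frac12$, whatever the order. In contrast,
$$R_\star=\frac n2\tan^2\frac\pi{2(n+1)}\sim\frac{\pi^2}{8n},\qquad R_{\rm kn}=\frac n{2(2^n-1)} .$$
For $n=10$, these are about $0.103$ and $0.0049$. The optimal design extends the range of cost independence by a factor that grows at least linearly in $n$. Knowing $R$ would lower the threshold by a further exponential factor.

## V. Conclusion

We have extended the scalar long-run solution of [1] to controllable systems of any dimension. For stable systems with one input or identical input channels, we have also found the exact lower bound on the follower's cost that lets one incentive, with a base price if needed, be optimal for all followers. Above this threshold, neither knowing the cost nor adapting the price saves the leader more than a bounded amount.

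Three questions are not settled here.

*a) General multi-input systems.* For $n<m\nu$, Proposition 3 gives a necessary condition and a sufficient one, but no exact threshold.

*b) References that no constant input can hold.* If $r\notin\operatorname{im}G$ and a base price is forbidden, the condition $R_0\succ R_\star$ remains necessary. Equation (4) then places an additional constraint on $\Theta$, which our construction need not meet.

*c) Unstable systems.* Propositions 1 and 2 do not require a stable $A$. A private-cost theory for systems with poles outside the unit disk also needs an upper bound on $R$, and the largest admissible range of costs is open.
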